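\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Eigenvalues and mean values of eigenfunctions on random domains:
Diophantine bounds of every order and inverse iteration from the unit function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We deform a bounded $C^r$ domain of $\R^N$, where $N\geq2$ and
$7\leq r<\infty$, by a small random Fourier series with power-law amplitudes.
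Take any fixed number of Dirichlet eigenvalues, with distinct indices at most
$k$, together with the integrals of their eigenfunctions. We prove that this
vector falls in a Borel set $E$ with probability at most $Ck|E|^\alpha$, where
$C$ and $\alpha>0$ do not depend on the indices. Consequently these numbers
are almost surely algebraically independent, with polynomial lower bounds. In
particular, the eigenvalues and their square roots satisfy Diophantine
conditions of every order, and the integral of the $k$th eigenfunction is at
least $ck^{-M}$ in absolute value. On almost every such domain, and in exact
arithmetic, $O(k\log k+\log(1/\delta))$ steps of inverse iteration from the
unit function determine the first $k$ eigenvalues with error at most $\delta$.
\end{abstract}

\section{Introduction}

In \cite{BEGM}, Biezuner, Ercole, Giacchini and Martins proposed to compute
the Dirichlet spectrum of a bounded domain $\Omega\subset\R^N$ by means of the
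iteration
\begin{equation}\label{iter}
\phi_0=u,\qquad -(\Delta+\sigma)\phi_{n+1}=\phi_n\ \text{ in }\Omega,\qquad
\phi_{n+1}=0\ \text{ on }\partial\Omega .
\end{equation}
Their experiments start from $u\equiv1$, and rounding errors supply the
eigenfunctions that are missing from its expansion. They also point out that
the method would profit from lower bounds for the gaps between consecutive
eigenvalues.

Let $\lambda_1\leq\lambda_2\leq\cdots$ be the eigenvalues, let $e_k$ be real
orthonormal eigenfunctions, and put $m_k=\int_\Omega e_k\,dx$. We call $m_k$
the mean value of $e_k$ and choose the sign so that $m_k\geq0$. For
$u\equiv1$,
\[
\phi_n=\sum_k m_k(\lambda_k-\sigma)^{-n}e_k .
\]
The gaps thus decide how accurate the shift $\sigma$ must be, and the mean
values decide how long one must iterate. Both can vanish, as they do on the
ball and the cube.

In the present paper we show that on a typical domain of finite smoothness no
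fixed algebraic relation among these numbers holds to more than polynomial
accuracy. The domain is the image of an arbitrary bounded $C^r$ domain, with
$N\geq2$ and $7\leq r<\infty$, under the identity plus a small Fourier series
whose coefficients are independent and uniformly distributed, with power-law
amplitudes. Our main result, Theorem \ref{main}, says that for each $\ell$
there are $C,\alpha>0$ such that
\begin{equation}\label{joint}
\PP\{(\lambda_{k_1},\dots,\lambda_{k_\ell},m_{k_1},\dots,m_{k_\ell})\in E\}
\leq C\,k_\ell\,|E|^\alpha
\end{equation}
for all $k_1<\dots<k_\ell$ and all Borel sets $E\subset\R^{2\ell}$. Here $|E|$
is the Lebesgue measure. It follows that, almost surely,
\begin{equation}\label{dioph}
\bigl|P\bigl(\sqrt{\lambda_{k_1}},\dots,\sqrt{\lambda_{k_\ell}},
m_{k_1},\dots,m_{k_\ell}\bigr)\bigr|\geq c\,\max\{k_\ell,\|P\|\}^{-M}
\end{equation}
for every nonzero polynomial $P$ with integer coefficients, where $\|P\|$ is
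the largest modulus of a coefficient. For a given random model, $M$ depends
only on $\ell$ and the degree of $P$, while $c>0$ depends also on the domain.
Special cases are non-resonance conditions of every order for the frequencies
of the wave and Schr\"odinger equations, and the bounds
\begin{equation}\label{two}
m_k\geq ck^{-M},\qquad \lambda_{k+1}-\lambda_k\geq ck^{-M}\qquad(k\geq1).
\end{equation}

On a domain that satisfies (\ref{two}), the iteration from $u\equiv1$ needs no
help from rounding errors. A polynomially accurate shift gives the $k$th
eigenpair with error $\delta$ in $O(\log(k/\delta))$ steps. One can also do
without shifts. Algorithm 1 gives the first $k$ eigenvalues with error $\delta$
for $n=O(k\log k+\log(1/\delta))$, and it plainly needs $n\geq k$. Both
statements assume exact solves and exact arithmetic.

\begin{algorithm}[!ht]
\caption{The First $k$ Eigenvalues from the Unit Function}
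\small
\begin{algorithmic}[1]
\STATE $\phi_0=1$
\FOR{$j=1,\ldots,n$}
\STATE Solve $-\Delta\phi_j=\phi_{j-1}$ in $\Omega$, \ $\phi_j=0$ on $\partial\Omega$
\ENDFOR
\STATE $A_{ij}=\int_\Omega\phi_{i-1}\phi_j\,dx$, \
$B_{ij}=\int_\Omega\phi_i\phi_j\,dx$ \qquad ($1\leq i,j\leq n$)
\RETURN the $k$ smallest eigenvalues of $Ax=\mu Bx$ \qquad (Ritz values)
\end{algorithmic}
\end{algorithm}

The closest earlier results are qualitative, and generic in the sense of
Baire. Simplicity of the spectrum is due to Micheletti \cite{Mich} and
Uhlenbeck \cite{Uhl}. Privat and Sigalotti \cite{PS} proved rational
independence of the eigenvalues. Steinerberger and Venkatraman \cite{SV} asked
whether generically all mean values are nonzero. Boulard \cite{Bou} proved that
they are, and noted that this is implicit in the work of Chitour, Coron and
Garavello \cite{CCG}. These theorems give no lower bound as the indices grow,
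and (\ref{dioph}) is a quantitative counterpart of all three. Probabilistic gap
estimates are known for random Schr\"odinger operators \cite{Min,DE} and random
matrices \cite{NTV}. Diophantine conditions of every order are familiar from
normal form theory, where the parameter is a mass or a potential \cite{BG}.
Here the operator is the Laplacian itself and only the boundary is random.

The main step in the proof of (\ref{joint}) is to show that the shape gradients
of the $2\ell$ functionals are quantitatively independent. On particular
domains they are dependent: for radial eigenfunctions of the ball they are all
constant. We show that an approximate relation cannot persist on a
neighborhood of polynomial size. The tool is a quantitative form of Henry's
method of rapidly oscillating solutions \cite{Hen}. It turns a persistent
relation into a second one, whose coefficients are multiplied by the
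eigenvalues, and the two combine into a shorter relation. Only three terms of
an asymptotic expansion are needed, whatever the value of $\ell$. For this
reason one fixed degree of smoothness suffices for all orders.

Section \ref{def} defines the random domain and fixes the notation. Section
\ref{gaps} separates consecutive eigenvalues. Sections \ref{osc} and
\ref{indep} establish the independence of the gradients, from which we deduce
(\ref{joint}) and (\ref{dioph}) in Section \ref{law}. Section \ref{alg} returns
to inverse iteration, and Section \ref{final} discusses the limits of the
results.

\section{Definition of the random domain}\label{def}

Fix integers $N\geq2$ and $r\geq7$, a number $s>r+N$, and a bounded domain
$\Omega_0$ of class $C^r$. We choose units so that
$\overline{\Omega}_0\subset(-1,1)^N$. Vector fields denoted by $X$ or $\theta$
are $2\pi$-periodic in each variable, and
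$\|X\|_{C^q}=\sum_{i\leq q}\sup|D^iX|$. Let $X_1,X_2,\dots$ be the nonzero
fields
\[
\varepsilon(1+|h|)^{-s}\cos(h\cdot x)\,\mathbf v,\qquad
\varepsilon(1+|h|)^{-s}\sin(h\cdot x)\,\mathbf v,
\]
where $\mathbf v$ is a coordinate vector and $h\in\mathbb Z^N$ is taken modulo
sign, listed in order of nondecreasing $|h|$. Then
$\sum_j\|X_j\|_{C^r}<\infty$. The amplitude $\varepsilon>0$ is any number for
which $\sum_j\|X_j\|_{C^1}\leq1/4$.

Let $\Theta$ be the set of real $C^r$ fields with $\|\theta\|_{C^1}<1/2$ and
$\|\theta\|_{C^r}<1+\sum_j\|X_j\|_{C^r}$. For $\theta\in\Theta$ the map
$\Phi=\mathrm{id}+\theta$ is a diffeomorphism, and the domains
$\Omega(\theta)=\Phi(\Omega_0)$ are uniformly of class $C^r$. The \emph{random
domain} is
\[
\Omega_\omega=\Omega(\theta_\omega),\qquad \theta_\omega=\sum_j\omega_jX_j,
\]
where the $\omega_j$ are independent and uniform on $[-1,1]$. We write
$\partial_j$ for the derivative in the direction $X_j$.

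Throughout, $K\geq2$ is an upper bound for the indices of the eigenvalues under
consideration. It may be much larger than these indices. The positive constants
$C,c$ may change from line to line. They depend on the model and on fixed
parameters, such as $\ell$ and $a$ below, but never on $K$ or the indices.

We shall use Fej\'er approximation in the following form. The Fej\'er mean
$X^R$ of degree $R$ of a field $X$ satisfies
$\|X^R\|_{C^q}\leq\|X\|_{C^q}$ and
\begin{equation}\label{fejer}
\begin{gathered}
\|X-X^R\|_{C^q}\leq CR^{-1/2}\|X\|_{C^{q+1}},\\
X^R=\sum_{j\leq CR^N}x_jX_j\quad\text{with}\quad|x_j|\leq CR^s\|X\|_{C^0}.
\end{gathered}
\end{equation}

The min-max principle gives, on $\Theta$,
\begin{equation}\label{weyl}
ck^{2/N}\leq\lambda_k\leq Ck^{2/N}\leq Ck,\qquad
|\lambda_k(\theta)-\lambda_k(\theta^*)|\leq Ck\|\theta-\theta^*\|_{C^1}.
\end{equation}
Suppose that $(\Delta+\lambda_k)w=f$ in $\Omega=\Omega(\theta)$, that $w=0$ on
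$\partial\Omega$, and that $k\leq K$. The global Schauder and $W^{2,p}$
estimates \cite{GT}, with the term $\lambda_kw$ absorbed by interpolation, give
\begin{equation}\label{ell}
\begin{aligned}
\|w\|_{C^{q+2,1/2}}&\leq K^C(\|f\|_{C^{q,1/2}}+\|w\|_2)\qquad(0\leq q\leq r-3),\\
\|w\|_{C^1}&\leq K^C(\|f\|_{L^{2N}}+\|w\|_2).
\end{aligned}
\end{equation}
Put $\gamma_k=\min_{j\neq k}|\lambda_j-\lambda_k|$ and
$\langle u,v\rangle=\int_\Omega uv\,dx$. If $\gamma_k>0$, we also have
\begin{equation}\label{res}
\|w\|_2\leq\gamma_k^{-1}\|f\|_2+|\langle w,e_k\rangle| .
\end{equation}
In that case we define $z_k$ by
\[
(\Delta+\lambda_k)z_k=m_ke_k-1,\qquad z_k|_{\partial\Omega}=0,\qquad
\langle z_k,e_k\rangle=0 .
\]
For $m_k=0$ this is the dual function of \cite{Bou}. With $\nu$ the outer unit
normal, set
\[
\psi_k=\partial_\nu e_k,\qquad \zeta_k=\partial_\nu z_k .
\]
By (\ref{ell}) and (\ref{res}), $\|\psi_k\|_{C^5}\leq K^C$ and
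$\|\zeta_k\|_{C^5}\leq K^C(1+\gamma_k^{-1})$. Rellich's identity
$\int_{\partial\Omega}(x\cdot\nu)\psi_k^2=2\lambda_k$ gives
\begin{equation}\label{rellich}
\|\psi_k\|_{L^2(\partial\Omega)}\geq c .
\end{equation}

When $\theta$ varies, we regard functions on $\Omega$ and $\partial\Omega$ as
functions on $\Omega_0$ and $\partial\Omega_0$ by composing with $\Phi$. In
local arguments the sign of $e_k$ is chosen continuously, so that $m_k$ may
become negative.

\begin{lemma}\label{holo}
For each $a>0$ there is $b>0$ with the following property. If
$\theta^*\in\Theta$, $k\leq K$ and $\gamma_k(\theta^*)\geq K^{-a}$, then
$\lambda_k$, $m_k$ and the $C^1(\partial\Omega_0)$-valued functions $\psi_k$,
$\zeta_k$ extend holomorphically to the complex ball
$\|\theta-\theta^*\|_{C^3}<K^{-b}$, and are bounded there by $K^b$. At the real
points of this ball, $\gamma_k\geq K^{-a}/2$.
\end{lemma}

\begin{proof}
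Let $J_\theta=\det D\Phi$ and let $\Delta_\theta$ be the pulled-back Laplacian,
acting from the functions in $C^{2,1/2}(\overline\Omega_0)$ that vanish on the
boundary to $C^{0,1/2}(\overline\Omega_0)$. The map
\[
(\theta,e,\lambda)\mapsto\Bigl((\Delta_\theta+\lambda)e,\
\int_{\Omega_0}J_\theta e^2\,dx-1\Bigr)
\]
is holomorphic for $\theta\in C^3$, and is bounded by $K^C$ on a ball of fixed
radius about $(\theta^*,e_k,\lambda_k)$. Its differential in $(e,\lambda)$ at
the center is
\[
(w,\mu)\mapsto((\Delta+\lambda_k)w+\mu e_k,\ 2\langle w,e_k\rangle).
\]
By (\ref{ell}) and (\ref{res}), this has an inverse of norm at most $K^C$. The
contraction proof of the implicit function theorem gives a holomorphic solution
$(e,\lambda)$, bounded by $K^C$, on a ball of radius $K^{-C}$, and the inverse
of the differential remains bounded by $K^C$ there. Applying this inverse to
$(-1,0)$ gives $(z_k,-m_k)$. The normal derivatives depend holomorphically on
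these functions and on $D\theta$. Finally, for large $b$, (\ref{weyl}) gives
the bound on $\gamma_k$ and identifies $\lambda$ with $\lambda_k$ at real
points.
\end{proof}

A dot will denote the derivative in a direction $X$, extended complex linearly.
Put $Y=X\circ\Phi^{-1}$ and $V=Y\cdot\nu$, and drop the index $k$.
Differentiating the defining equations, we see that the shape derivatives
$e'=\dot e-Y\cdot\nabla e$ and $z'=\dot z-Y\cdot\nabla z$ satisfy
\begin{equation}\label{shape}
\begin{aligned}
(\Delta+\lambda)e'&=-\dot\lambda e,& e'|_{\partial\Omega}&=-V\psi,&
\langle e',e\rangle&=0,\\
(\Delta+\lambda)z'&=-\dot\lambda z+\dot me+me',& z'|_{\partial\Omega}&=-V\zeta,&
\langle z',e\rangle&=-\langle z,e'\rangle .
\end{aligned}
\end{equation}
Also $\dot m=\int_\Omega e'$. Green's formula for the pairs $(e',e)$ and
$(e',z)$ gives the Hadamard formulas
\begin{equation}\label{had}
\dot\lambda=-\int_{\partial\Omega}V\psi^2,\qquad
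\dot m=\int_{\partial\Omega}V\psi\zeta .
\end{equation}
Conversely, given $V\in C^4(\partial\Omega)$, we denote by $X_V$ a field with
$Y=V\nu$ on $\partial\Omega$ and $\|X_V\|_{C^4}\leq C\|V\|_{C^4}$. It is
obtained from a fixed linear extension operator for $\partial\Omega_0$.

\section{Separation of consecutive eigenvalues}\label{gaps}

To use Lemma \ref{holo} we first need a bound on the gaps. It comes from the
level repulsion term of second-order perturbation theory. Working with sums of
eigenvalues avoids any analysis of clusters.

\begin{proposition}\label{gap}
For all $k\geq1$ and $\delta>0$,
\[
\PP\{\lambda_{k+1}-\lambda_k\leq\delta\}\leq Ck^C\delta .
\]
In particular, the spectrum of $\Omega_\omega$ is almost surely simple.
\end{proposition}

\begin{proof}
The unitary map $u\mapsto J_\theta^{1/2}\,u\circ\Phi$ transforms the Dirichlet
form into a bilinear form $Q$ on $H^1_0(\Omega_0)$. Its coefficients are
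analytic functions of $D\theta$ and $D^2\theta$, and $Q(u,u)$ is uniformly
comparable to $\|u\|_{H^1}^2$ for real $u$. Put $g=\lambda_{k+1}-\lambda_k$ and
\[
Z_j=\sup|\partial_jQ(v,v)|^2,\qquad v=e_k+\ii e_{k+1}.
\]
The supremum is over all choices of the real orthonormal pair $e_k,e_{k+1}$. It
is upper semicontinuous in $\omega$, hence measurable.

\emph{Upper bound.} Freeze all variables except $t=\omega_j$, denote
$t$-derivatives by primes, and put $b_j=\|X_j\|_{C^2}$. On real functions,
$|Q'(u,u)|+|Q''(u,u)|\leq Cb_jQ(u,u)$. By the Rellich--Kato theorem
\cite[Chapter VII]{Kato}, the eigenvalues and an orthonormal eigenbasis can be
arranged in analytic branches on $[-1,1]$. Each branch satisfies
$|\lambda'|\leq C\lambda$, so only finitely many enter a given bounded
interval. Outside a finite set of exceptional values of $t$, any two of these
that meet are identical. At such $t$ the first $k+1$ ordered eigenvalues are
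analytic, and on each of their eigenspaces $Q'$ equals $\lambda'$ times the
scalar product. Hence
\[
|Q'(v,v)|^2=g'^2+4w^2,\qquad w=Q'(e_k,e_{k+1}),
\]
and $w=0$ if $g=0$.

For $i\leq k+1$, the sum $\Sigma_i=\lambda_1+\dots+\lambda_i$ is the minimum of
the trace of $Q$ over orthonormal $i$-frames. Freezing a minimizing frame shows
that $\Sigma_i''\leq Cb_jk^2$ and that $\Sigma_i'$ can only jump downwards.
Since $|\Sigma_i'|\leq Cb_jk^2$, the total variation of $\Sigma_i'$ is at most
$Cb_jk^2$. The same bounds hold for $g'$, because
$g=\Sigma_{k+1}-2\Sigma_k+\Sigma_{k-1}$. Integration by parts gives
\[
\int_{\{g\leq\delta\}}g'^2\,dt=\int_{-1}^1g'\,(\min\{g,\delta\})'\,dt
\leq Cb_jk^2\delta .
\]
At a nonexceptional $t$ with $g>0$, use at $t+h$ the frame in which $e_k$ is
replaced by $e_k\cos(hw/g)-e_{k+1}\sin(hw/g)$. Expansion to second order in $h$
yields
\[
\Sigma_k''\leq Cb_jk^2-2w^2/g
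\]
for every choice of the pair. Integrating this inequality, using Fubini's
theorem and summing over $j$, we obtain
\begin{equation}\label{upper}
\mathbb E\Bigl[\mathbf 1_{\{g\leq\delta\}}\sum_jZ_j\Bigr]\leq Ck^2\delta .
\end{equation}

\emph{Lower bound.} A function transported by the unitary map has shape
derivative $-\mathcal Tu$, where
$\mathcal T=Y\cdot\nabla+\frac12\operatorname{div}Y$ is antisymmetric on
$H_0^1$. Therefore
\begin{align*}
\dot Q(e_i,e_j)&=\int_{\partial\Omega}V\psi_i\psi_j
-\int_\Omega(\nabla\mathcal Te_i\cdot\nabla e_j+\nabla e_i\cdot\nabla\mathcal Te_j)\\
&=-\int_{\partial\Omega}V\psi_i\psi_j
+(\lambda_i-\lambda_j)\langle\mathcal Te_i,e_j\rangle .
\end{align*}
Take $X=X_V$ with $V=(\psi_k-\ii\psi_{k+1})^2$, so that
$\|X\|_{C^4}\leq Ck^C$. Then
\[
|\dot Q(v,v)|\geq\int_{\partial\Omega}(\psi_k^2+\psi_{k+1}^2)^2-Ck^Cg .
\]
We may assume $\delta\leq ck^{-C}$, since otherwise there is nothing to prove.
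By (\ref{rellich}), we then have $|\dot Q(v,v)|\geq c$ whenever $g\leq\delta$.
The functional $X\mapsto\dot Q(v,v)$ has norm at most $Ck$ on $C^2$. Applying
(\ref{fejer}) with $R$ of order $k^C$, we find $j$ with $Z_j\geq ck^{-C}$.
Together with (\ref{upper}), this proves the proposition.
\end{proof}

\section{Rapidly oscillating deformations}\label{osc}

Let $\Omega=\Omega(\theta)$ with $\theta\in\Theta$, let $y\in\partial\Omega$,
and let $\xi\in\R^N$ be a unit vector tangent to $\partial\Omega$ at $y$. We
denote by $\nabla_\partial$ and $\Delta_\partial$ the gradient and Laplacian of
$\partial\Omega$, and put $\partial_\xi=\xi\cdot\nabla_\partial$. Let $\rho(x)$
be the length of the tangential part of $\xi$ at $x\in\partial\Omega$, so that
$\rho(y)=1$. Choose a smooth cutoff $\chi$, equal to $1$ near $y$ and supported
in a ball of fixed radius in which $\rho\geq1/2$. For $\tau\geq1$ put
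\begin{equation}\label{V}
\E(x)=\exp(\ii\tau\,\xi\cdot x),\qquad V=\chi\E,\qquad\kappa=\frac1{2N}.
\end{equation}
Integration by parts gives
\begin{equation}\label{parts}
\Bigl|\int_{\partial\Omega}\E f\Bigr|\leq C\tau^{-3}\|f\|_{C^3}\qquad
\text{if }\operatorname{supp}f\subset\operatorname{supp}\chi .
\end{equation}
The next lemma contains the first terms of the classical expansion of the
Dirichlet-to-Neumann map (compare \cite{Hen,LU}). We prove it because we need
errors that are polynomial in $K$ on a domain of finite smoothness.

\begin{lemma}\label{wkb}
There are differential operators on $\partial\Omega$ near
$\operatorname{supp}\chi$,
\[
L_0=\frac{\ii}{\rho}\,\partial_\xi+\beta(x),\qquad
L_1=\frac1{2\rho}\bigl(\Delta_\partial-\rho^{-2}\partial_\xi^2\bigr)
+(\text{terms of order}\leq1),
\]
whose coefficients are bounded in $C^3$ and independent of $k$ and $\tau$, with
the following property. If $k\leq K$ and $\gamma_k\geq K^{-a}/2$, then the
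derivatives in the direction $X_V$ are
\begin{align}
\dot\psi_k&=\E\Bigl(-\tau\rho+L_0+\frac1\tau L_1+\frac{\lambda_k}{2\rho\tau}\Bigr)
(\chi\psi_k)+E_1,\label{dpsi}\\
\dot\zeta_k&=\E\bigl((-\tau\rho+L_0)(\chi\zeta_k)-\chi\bigr)+E_2,\label{dzeta}
\end{align}
where, uniformly in $\theta$, $y$, $\xi$ and $\tau$,
\[
\|E_1\|_{C^0}\leq K^C\tau^{-1-\kappa},\qquad\|E_1\|_{C^1}\leq K^C,\qquad
\|E_2\|_{C^0}\leq K^C\tau^{-\kappa}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$. In the coordinates $(x,t)\mapsto x-t\nu(x)$ on a collar
of fixed width,
\[
\Delta=\partial_t^2+H(x,t)\partial_t+\Delta_t,
\]
where $\Delta_t$ is the Laplacian of the parallel hypersurface. The coefficients
are smooth in $t$ with values in $C^{r-3}$. Put $T=\tau t$ and expand them in
powers of $t$. This gives
\[
\E^{-1}(\Delta+\lambda)\E=\tau^2(\partial_T^2-\rho^2)+\tau A_1+(A_2+\lambda)
+\tau^{-1}A_3 .
\]
The operators $A_1$ and $A_2$ are independent of $\lambda$ and $\tau$, and
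their coefficients are polynomials in $T$. The difference
$A_1-2\ii\partial_\xi$ contains no $x$-derivative, and $A_2-\Delta_\partial$
contains at most one. The remainder $A_3$ has order two, and its coefficients
and their first derivatives in $(x,T)$ are $O((1+T)^3)$.

Let $f=\chi\psi$ or $f=\chi\zeta$, so that $\|f\|_{C^5}\leq K^C$. Put
$U_0=f\exp(-\rho T)$. Let $U_1,U_2$ be the decaying solutions, vanishing at
$T=0$, of
\[
(\partial_T^2-\rho^2)U_1=-A_1U_0,\qquad
(\partial_T^2-\rho^2)U_2=-A_1U_1-(A_2+\lambda)U_0 .
\]
Each $U_i$ is $\exp(-\rho T)$ times a polynomial in $T$ whose coefficients are
bounded by $K^C$ in $C^{5-i}$. Up to terms in which $f$ is not differentiated,
\[
U_1=\ii\rho^{-1}(\partial_\xi f)\,T\exp(-\rho T).
\]
A decaying solution of $(\partial_T^2-\rho^2)w=-F$ with $w(0)=0$ satisfies
$\partial_Tw(0)=\int_0^\infty\exp(-\rho T)F\,dT$. Hence, up to terms that are
independent of $\lambda$ and contain at most one derivative of $f$,
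\begin{align*}
\partial_TU_2|_{T=0}
&=\int_0^\infty\Bigl(-\frac{2T}{\rho}\partial_\xi^2f+\Delta_\partial f+\lambda f\Bigr)
\exp(-2\rho T)\,dT\\
&=\frac1{2\rho}\bigl(\Delta_\partial f-\rho^{-2}\partial_\xi^2f+\lambda f\bigr).
\end{align*}
Let $U$ be $\E(U_0+\tau^{-1}U_1+\tau^{-2}U_2)$ multiplied by a fixed cutoff in
$t$. On $\partial\Omega$ we have $U=\E f$ and
\begin{equation}\label{dU}
-\partial_\nu U=\tau\partial_TU
=\E\Bigl(-\tau\rho+\frac{\ii}{\rho}\partial_\xi+\beta_0+\frac1\tau L_1
+\frac{\lambda}{2\rho\tau}\Bigr)f,
\end{equation}
where $\beta_0(x)$ is independent of $\lambda$ and $\tau$, and $L_1$ is as in
the statement. In the collar,
\[
|U|+\tau|(\Delta+\lambda)U|+|\nabla(\Delta+\lambda)U|\leq K^C\exp(-\tau t/4).
\]
It follows that
\[
\|U\|_{L^{2N}}+\tau\|(\Delta+\lambda)U\|_{L^{2N}}\leq K^C\tau^{-\kappa}.
\]
Since $|e|\leq K^Ct$, we also have $|\langle U,e\rangle|\leq K^C\tau^{-2}$. By
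(\ref{had}) and (\ref{parts}), $|\dot\lambda|+|\dot m|\leq K^C\tau^{-3}$.

For $f=\chi\psi$, the function $e'+U$ vanishes on $\partial\Omega$. From
(\ref{shape}), (\ref{ell}) and (\ref{res}) we get
\[
\|e'+U\|_{C^1}\leq K^C\tau^{-1-\kappa},\qquad\|e'+U\|_{C^2}\leq K^C .
\]
In particular $\|e'\|_{L^{2N}}\leq K^C\tau^{-\kappa}$. For $f=\chi\zeta$, the
same argument then gives $\|z'+U\|_{C^1}\leq K^C\tau^{-\kappa}$.

On $\partial\Omega$ we have $\Delta e=0$ and $\Delta z=-1$, whence
$\partial_\nu^2e=H\psi$ and $\partial_\nu^2z=H\zeta-1$. Moreover $\dot\nu$ is
tangential, while $\nabla e$ and $\nabla z$ are normal. Thus
\[
\dot\psi=\partial_\nu e'+VH\psi,\qquad\dot\zeta=\partial_\nu z'+V(H\zeta-1).
\]
The lemma now follows from (\ref{dU}), with $\beta=\beta_0+H(\cdot,0)$.
\end{proof}

\section{Independence of the shape gradients}\label{indep}

Fix $\ell\geq1$ and $a>0$, and let $b$ be given by Lemma \ref{holo}. We call
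$(K,\mathbf k,\omega)$ \emph{admissible} if $\mathbf k=(k_1<\dots<k_\ell)$,
$k_\ell\leq K$, and $\gamma_{k_i}(\theta_\omega)\geq K^{-a}$ for every $i$. In
this section we write $\lambda_i,\psi_i,\zeta_i$ for
$\lambda_{k_i},\psi_{k_i},\zeta_{k_i}$. We consider three families of boundary
functions:
\[
\text{(A) }\ (\psi_i)_{i\leq\ell},\qquad
\text{(B) }\ (\psi_i^2)_{i\leq\ell},\qquad
\text{(C) }\ (\psi_i^2,\ \psi_i\zeta_i)_{i\leq\ell}.
\]
Gram determinants are taken in $L^2(\partial\Omega_0)$. We denote that of (C)
by $\G(\theta)$. It does not depend on the signs of the eigenfunctions.

For the next two lemmas, fix a sequence of admissible triples with
$K\to\infty$. We suppress the index of the sequence and pass to subsequences
freely. A \emph{ball} means a sequence of open $C^r$ balls of real fields, of
radius $K^{-b'}$ for some fixed $b'$, contained in
\[
\mathcal B_0=\{\theta:\ \|\theta-\theta_\omega\|_{C^r}<K^{-b-1}\}\subset\Theta .
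\]
Constants may depend on the sequence and on the ball. We use the following
terms.
\begin{itemize}
\item A quantity is \emph{negligible} on a ball, written $\approx0$, if it is
$O(K^{-L})$ uniformly there, for every $L$.
\item A function of $\theta$ with values in a Banach space is \emph{tame} if it
and its first two differentials, taken with respect to the $C^3$ norm of
$\theta$, are bounded by $K^C$ on the ball.
\item A family is \emph{dependent} on a ball if its Gram determinant is
negligible there. It is \emph{independent} on a ball if its Gram determinant is
at least $K^{-C}$ there.
\end{itemize}
By Lemma \ref{holo} and Cauchy's estimates, the $\lambda_i$ are tame, and so
are the members of (A), (B), (C), with values in $C^1(\partial\Omega_0)$. The
Gram matrix of an independent subfamily has an inverse of norm at most $K^C$.
The same holds for its Gram matrix in $L^2(\partial\Omega)$, since the two
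norms are uniformly equivalent.

\begin{lemma}\label{calc}
\begin{enumerate}
\item[(i)] If $F$ is tame and negligible on a ball, then on a smaller ball
$dF[X]\approx0$, uniformly for $\|X\|_{C^4}\leq1$.
\item[(ii)] If a subfamily of (A), (B) or (C) is not dependent on a ball, then,
along a subsequence, it is independent on a smaller ball.
\item[(iii)] Let $q_1,q_2,\dots$ be one of the three families, and suppose that
it is dependent on a ball. Then, along a subsequence and on a smaller ball,
there are an index $p$ and tame real functions $c_1,\dots,c_p$ of $\theta$ such
that $q_1,\dots,q_{p-1}$ are independent, $c_p=1$, and
\begin{equation}\label{rel}
\mathcal R:=\sum_{i\leq p}c_iq_i\approx0\quad\text{in }C^2(\partial\Omega_0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Divide the radius by $K$. For $\|X\|_{C^r}\leq1$ and $t=K^{-L}$ with $L$
large, Taylor's formula gives $\|dF[X]\|\leq2t^{-1}\sup\|F\|+K^Ct$. As $L$ is
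arbitrary, $dF[X]\approx0$. If only $\|X\|_{C^4}\leq1$, we replace $X$ by its
Fej\'er mean of degree $R=\lceil K^{2L}\rceil$. This changes $dF[X]$ by at most
$K^{C-L}$, and $\|X^R\|_{C^r}\leq CR^r$.

(ii) Along a subsequence, the Gram determinant is at least $K^{-C}$ at some
point of the ball. Since it is tame, it keeps half of this size on a smaller
ball.

(iii) Let $p$ be the least index such that $q_1,\dots,q_p$ are dependent on the
given ball. The empty family has Gram determinant $1$. By (ii), we may assume
that $q_1,\dots,q_{p-1}$ are independent. Let $-\sum_{i<p}c_iq_i$ be the
orthogonal projection of $q_p$ on their span. The $c_i$ are tame by Cramer's
rule. The number $\|\mathcal R\|_{L^2}^2$ is the quotient of the two Gram
determinants, hence negligible. Interpolation with
$\|\mathcal R\|_{C^5}\leq K^C$ gives (\ref{rel}).
\end{proof}

\begin{lemma}\label{core}
None of the families (A), (B), (C) is dependent on any ball, along any
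subsequence.
\end{lemma}

\begin{proof}
Suppose that one of them is, and take the relation (\ref{rel}). We
differentiate it in the direction $X_V$, with $V$ as in (\ref{V}) and
$\tau=K^L$. The number $L$ is arbitrary, and the exponents $C$ below do not
depend on it. Negligible terms remain negligible after multiplication by powers
of $\tau$, and we absorb them in the errors. Conversely, a quantity that does
not involve $\tau$ and is $O(K^C\tau^{-\kappa})$ for every $L$ is negligible.
All estimates are uniform in $y$, $\xi$ and the point of the ball.

By Lemma \ref{calc}(i), on a smaller ball,
\[
\sum_{i<p}\dot c_iq_i+\sum_{i\leq p}c_i\dot q_i\approx0 .
\]
Multiply by $q_j$, $j<p$, and integrate over $\partial\Omega$. By Lemma
\ref{wkb} and (\ref{parts}), the integrals $\int q_j\dot q_i$ are
$O(K^C\tau^{-1-\kappa})$ for (A) and (B), and $O(K^C\tau^{-\kappa})$ for (C).
Inverting the Gram matrix of $q_1,\dots,q_{p-1}$, we get the same bounds for
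the $\dot c_i$. Therefore
\begin{equation}\label{key}
\max_i|\dot c_i|+\Bigl\|\sum_ic_i\dot q_i\Bigr\|_{C^0}=
\begin{cases}
O(K^C\tau^{-1-\kappa})&\text{for (A) and (B)},\\
O(K^C\tau^{-\kappa})&\text{for (C)}.
\end{cases}
\end{equation}

For (A) and (B) it is enough to prove that
\begin{equation}\label{second}
\mathcal R_1:=\sum_{i\leq p}c_i\lambda_iq_i\approx0
\end{equation}
on some ball. Indeed, (\ref{rel}) and (\ref{second}) give
$\sum_{i<p}c_i(\lambda_i-\lambda_p)q_i\approx0$. Since $q_1,\dots,q_{p-1}$ are
independent and $|\lambda_i-\lambda_p|\geq K^{-a}/2$, we get $c_i\approx0$ for
$i<p$. Then $q_p\approx0$, which contradicts (\ref{rellich}).

\medskip\noindent\emph{The family (A).} At the point $y$, formula (\ref{dpsi})
gives
\[
\sum_ic_i\dot\psi_i=\E\Bigl((-\tau+L_0+\tau^{-1}L_1)\mathcal R
+\frac{\mathcal R_1}{2\tau}\Bigr)+O(K^C\tau^{-1-\kappa}).
\]
By (\ref{rel}) and (\ref{key}), $\mathcal R_1(y)=O(K^C\tau^{-\kappa})$. This
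proves (\ref{second}).

\medskip\noindent\emph{The family (B).} Introduce the symmetric tensor
\[
S=\sum_ic_i\,d\psi_i\otimes d\psi_i
\]
on $\partial\Omega$. Differentiating $\mathcal R=\sum c_i\psi_i^2$ once and
twice along the boundary, we find
\begin{equation}\label{tang}
\sum_ic_i\psi_i\nabla_\partial\psi_i\approx0,\qquad
\sum_ic_i\psi_i\nabla_\partial^2\psi_i\approx-S .
\end{equation}
We insert (\ref{dpsi}) in $2\sum c_i\psi_i\dot\psi_i$. By (\ref{rel}) and
(\ref{tang}), only the principal part of $L_1$ and the term containing
$\lambda_i$ contribute. Thus, at $y$,
\[
\sum_ic_i\dot q_i=\frac{\E}{\tau}\bigl(\mathcal R_1-\tr S+S(\xi,\xi)\bigr)
+O(K^C\tau^{-1-\kappa}).
\]
Put $\mu=\tr S-\mathcal R_1$, and let $\mathbf g$ be the induced metric of
$\partial\Omega$. By (\ref{key}), $S(\xi,\xi)\approx\mu$ for every unit tangent
vector $\xi$. Consequently
\begin{equation}\label{iso}
S-\mu\mathbf g\approx0,\qquad\mathcal R_1\approx(N-2)\mu
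\end{equation}
on a whole ball. If $N=2$, this proves (\ref{second}).

Suppose that $N\geq3$. The tensor $S-\mu\mathbf g$ is tame, with values in the
continuous tensors on $\partial\Omega_0$. By Lemma \ref{calc}(i), its
derivative in the direction $X_V$ is negligible on a smaller ball. Since the
deformation is normal, $\dot{\mathbf g}(v,v)=2V\,v\cdot\partial_v\nu=O(1)$ for
unit tangent vectors $v$. Choose a unit tangent vector $\eta\perp\xi$ at $y$.
The term $\dot\mu\,\mathbf g$ takes the same value on $(\xi,\xi)$ and on
$(\eta,\eta)$, so
\begin{equation}\label{diff}
\dot S(\xi,\xi)-\dot S(\eta,\eta)=O(K^C).
\end{equation}
On the other hand, (\ref{dpsi}) and the $C^1$ bound on $E_1$ give, at $y$,
\[
\partial_v\dot\psi_i=\E\Bigl(\ii\tau(\xi\cdot v)
\bigl((\beta-\tau)\psi_i+\ii\partial_\xi\psi_i\bigr)
-\tau\partial_v(\rho\psi_i)\Bigr)+O(K^C).
\]
Multiply by $2c_i\partial_v\psi_i$ and sum over $i$. The terms with an
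undifferentiated $\psi_i$ are negligible by (\ref{tang}), and the $\dot c_i$
are controlled by (\ref{key}). We obtain
\[
\dot S(v,v)=-2\tau\E\bigl((\xi\cdot v)S(\xi,v)+S(v,v)\bigr)+O(K^C).
\]
By (\ref{iso}), the left-hand side of (\ref{diff}) is therefore
$-2\tau\E\mu+O(K^C)$. Hence $\mu(y)=O(K^C\tau^{-1})$. So $\mu\approx0$, and
(\ref{second}) follows from (\ref{iso}).

\medskip\noindent\emph{The family (C).} By the two cases already proved and
Lemma \ref{calc}(ii), we may shrink the ball so that (A) and (B) are
independent on it. We rename the coefficients and write the relation as
\[
\mathcal R=\sum_{i\leq\ell}(c_i\psi_i^2+d_i\psi_i\zeta_i)\approx0,
\]
where one coefficient equals $1$. At $y$, formulas (\ref{dpsi}) and
(\ref{dzeta}) give
\begin{multline*}
\sum_i\bigl(2c_i\psi_i\dot\psi_i+d_i\dot\psi_i\zeta_i+d_i\psi_i\dot\zeta_i\bigr)\\
=\E\Bigl(2(\beta-\tau)\mathcal R+\ii\partial_\xi\mathcal R-\sum_id_i\psi_i\Bigr)
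+O(K^C\tau^{-\kappa}).
\end{multline*}
By (\ref{key}), $\sum d_i\psi_i\approx0$. The independence of (A) implies that
all $d_i$ are negligible. The independence of (B) then implies that all $c_i$
are negligible. This is impossible, because one of the coefficients is $1$.
\end{proof}

We can now drop the sequences and state the conclusion uniformly.

\begin{proposition}\label{type}
There is an integer $M_0=M_0(\ell,a)$ with the following property. For every
admissible triple with $K\geq M_0$ there are $0\leq q\leq M_0$ and
$j_1,\dots,j_q\leq K^{M_0}$ such that
\[
|\partial_{j_1}\cdots\partial_{j_q}\G(\theta_\omega)|\geq K^{-M_0}.
\]
\end{proposition}

\begin{proof}
Otherwise there is a counterexample for each $M_0$, and these form a sequence
with $K\to\infty$. Fix an integer $L$, let $\|X\|_{C^r}<K^{-b-1}$, and take
$R=\lceil K^{2L}\rceil$. The function $\G$ is holomorphic and bounded by $K^C$
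on the ball of Lemma \ref{holo}. By (\ref{fejer}),
\[
|\G(\theta_\omega+X)-\G(\theta_\omega+X^R)|\leq K^{C-L}.
\]
Since $\|X^R\|_{C^3}<K^{-b-1}$, Cauchy's estimates show that
$\G(\theta_\omega+X^R)$ differs from its Taylor polynomial of order $L$ at
$\theta_\omega$ by at most $K^{C-L}$. By (\ref{fejer}), this polynomial is a
combination of derivatives
$\partial_{j_1}\cdots\partial_{j_q}\G(\theta_\omega)$ with $q\leq L$. The
indices, the coefficients and the number of terms are bounded by a power of $K$
that depends on $L$ but not on $M_0$. The polynomial is therefore negligible
along the sequence. As $L$ is arbitrary, $\G\approx0$ on $\mathcal B_0$,
contrary to Lemma \ref{core}.
\end{proof}

\section{Joint distribution of eigenvalues and mean values}\label{law}

We come to the main result. The first step of its proof is a sublevel set
estimate of the kind used in Diophantine approximation on manifolds \cite{Pya}.

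\begin{theorem}\label{main}
Let $\Omega_\omega$ be the random domain of Section \ref{def}, with $N\geq2$,
$7\leq r<\infty$ and $s>r+N$. For each $\ell\geq1$ there are $C,\alpha>0$ such
that
\[
\PP\{(\lambda_{k_1},\dots,\lambda_{k_\ell},m_{k_1},\dots,m_{k_\ell})\in E\}
\leq C\,k_\ell\,|E|^\alpha
\]
for all $k_1<\dots<k_\ell$ and all Borel sets $E\subset\R^{2\ell}$.
\end{theorem}

\begin{proof}
Denote the random vector by $\Lambda$. By Proposition \ref{gap}, we can fix
$a=a(\ell)$ so that, for every $K\geq\max\{2,k_\ell\}$, the event $\mathcal A$
that $(K,\mathbf k,\omega)$ is admissible has probability at least $1-1/K$. Let
$K\geq K_0:=\max\{2,k_\ell,M_0\}$.

\medskip\noindent\emph{Step 1: the Gram determinant is rarely small.} Let $F$
be a derivative of $\G$ of order less than $M_0$ in the variables $\omega_j$.
We claim that, for $0<\eta\leq1$,
\begin{equation}\label{sub}
\PP(\mathcal A\cap\{|F|\leq\delta,\ |\partial_jF|\geq\eta\})
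\leq K^C\delta\eta^{-2}.
\end{equation}
Freeze all variables except $\omega_j$, and divide $[-1,1]$ into
$\lceil K^C/\eta\rceil$ equal intervals, with $C$ large. Consider an interval
that meets the event. By Lemma \ref{holo} and Cauchy's estimates, $F$ is
defined and $|\partial_jF|\geq\eta/2$ on all of it. The event therefore
occupies a length of at most $4\delta/\eta$ in this interval. Summation proves
(\ref{sub}).

Put $\eta_{M_0}=K^{-M_0}$ and $\eta_{q-1}=K^{-C_1}\eta_q^2$. Suppose that
$\omega\in\mathcal A$ and $\G<\eta_0$. By Proposition \ref{type}, there is a
least $q\leq M_0$ for which some derivative of order $q$ in the first $K^{M_0}$
variables has modulus at least $\eta_q$, and $q\geq1$. Then $\omega$ belongs to
one of at most $M_0K^{M_0^2}$ events of the form (\ref{sub}), with
$\delta=\eta_{q-1}$ and $\eta=\eta_q$. For $C_1$ large we conclude that
\[
\PP(\mathcal A\cap\{\G<\eta_0\})\leq1/K,
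\]
where $\eta_0$ is a fixed negative power of $K$.

\medskip\noindent\emph{Step 2: a large minor.} Suppose that
$\omega\in\mathcal A$ and $\G\geq\eta_0$. Let $V$ run through the $2\ell$
members of (C). By (\ref{had}), the vectors $d\Lambda[X_V]$ form, up to signs
and order, the Gram matrix of (C) in $L^2(\partial\Omega)$. Their determinant
thus has modulus at least $K^{-C}$. This remains true when the $X_V$ are
replaced by Fej\'er means whose degree is a large fixed power of $K$. By
(\ref{fejer}) and the Cauchy--Binet formula, there are
$j_1,\dots,j_{2\ell}\leq K^C$ such that
\begin{equation}\label{minor}
|\det(\partial_{j_1}\Lambda,\dots,\partial_{j_{2\ell}}\Lambda)|\geq K^{-C}.
\end{equation}

\medskip\noindent\emph{Step 3: change of variables.} Fix one of the at most
$K^C$ choices of these indices, and freeze the other variables. Divide
$[-1,1]^{2\ell}$ into equal cubes with side of order $K^{-C_2}$. Consider a
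cube containing a point of $\mathcal A$ at which (\ref{minor}) holds, and let
$A$ be the Jacobian matrix at that point. The norm of $A^{-1}$ and the second
derivatives of $\Lambda$ are at most $K^C$. For $C_2$ large we thus have
$\|A^{-1}D\Lambda-I\|\leq1/2$ on the cube. So $\Lambda$ is injective there, and
its Jacobian determinant has modulus at least $K^{-C}$.

On the cube the signs of the eigenfunctions are chosen continuously. To allow
for this, we replace $E$ by the union of its $2^\ell$ reflections in the last
$\ell$ coordinates. The preimage of this set in the cube has measure at most
$K^C|E|$. Summing over the cubes and the indices, and integrating over the
frozen variables, we find a constant $M_1$ such that
\[
\PP\{\Lambda\in E\}\leq2/K+K^{M_1}|E|\qquad\text{for all }K\geq K_0 .
\]
If $|E|=0$, let $K\to\infty$. Otherwise put $\alpha=1/(M_1+1)$. If
$|E|^{-\alpha}\geq K_0$, the choice $K=|E|^{-\alpha}$ gives the bound
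$3|E|^\alpha$. In the remaining case the probability is at most
$1\leq K_0|E|^\alpha$.
\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, for all $\ell,d\geq1$ there is a
nonrandom $M$ with the following property. For almost every $\omega$ there is
$c>0$ such that (\ref{dioph}) holds for all $k_1<\dots<k_\ell$ and all nonzero
integer polynomials $P$ in $2\ell$ variables of degree at most $d$. In
particular, (\ref{two}) holds almost surely.
\end{corollary}

\begin{proof}
Let $K\geq2$ be an integer with $\max\{k_\ell,\|P\|\}\leq K$. The arguments of
$P$ in (\ref{dioph}) lie in a cube $\mathcal Q=[0,CK]^{2\ell}$ that contains
the unit cube. Since $\|P\|\geq1$, we have $\sup_{\mathcal Q}|P|\geq c$. The
multivariate Remez inequality \cite{BrG} states that
\[
|\{x\in\mathcal Q:|P(x)|\leq\delta\}|
\leq C\,|\mathcal Q|\,\Bigl(\delta/\sup_{\mathcal Q}|P|\Bigr)^{1/d}.
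\]
Squaring the first $\ell$ coordinates multiplies measures by at most $K^C$. By
Theorem \ref{main}, the left-hand side of (\ref{dioph}) is at most $\delta$
with probability at most $K^C\delta^{\alpha/d}$. In particular it is almost
surely nonzero.

For a given $K$ there are at most $K^C$ pairs $(\mathbf k,P)$. Take
$\delta=K^{-M}$, with $M$ so large that the sum of the corresponding
probabilities is at most $K^{-2}$. By the Borel--Cantelli lemma, almost surely
(\ref{dioph}) holds with $c=1$ for all but finitely many pairs. A smaller $c$
covers the others.
\end{proof}

The amplitude $\varepsilon$ may be arbitrarily small. Hence the domains that
satisfy bounds of the form (\ref{dioph}) for all $\ell$ and $d$ are dense among
bounded $C^r$ domains.

\section{Convergence of inverse iteration from the unit function}\label{alg}

The next theorem is deterministic. By Corollary \ref{cor}, it applies to almost
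every $\Omega_\omega$. Part (i) follows the uniform convergence argument of
\cite{BEGM}, keeping track of $k$. The polynomial in part (ii) comes from the
analysis of the Lanczos method \cite{Saad}; its logarithmic dependence on the
gaps is also exploited in \cite{MMM}.

\begin{theorem}\label{conv}
Let $\Omega\subset\R^N$ be a bounded domain that satisfies (\ref{two}), and let
$\phi_n$ be defined by (\ref{iter}) with $u\equiv1$. There are $C,c_1>0$,
depending on $\Omega$, such that the following hold for all $k\geq1$ and
$0<\delta<1/2$.
\begin{enumerate}
\item[(i)] If $0<|\sigma-\lambda_k|\leq c_1k^{-M}$ and
$n\geq C\log(k/\delta)$, then
\[
\min_\pm\Bigl\|\frac{\phi_n}{\|\phi_n\|_2}\pm e_k\Bigr\|_\infty\leq\delta,
\qquad
\Bigl|\sigma+\frac{\phi_n(x_0)}{\phi_{n+1}(x_0)}-\lambda_k\Bigr|\leq\delta,
\]
where $x_0$ is any point with
$|\phi_{n+1}(x_0)|\geq\frac12\|\phi_{n+1}\|_\infty$.
\item[(ii)] If $\sigma=0$ and $n\geq C(k\log k+\log(1/\delta))$, then the
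values $\mu_1\leq\dots\leq\mu_k$ returned by Algorithm 1 satisfy
$\lambda_i\leq\mu_i\leq\lambda_i+\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $c_1$ so that $c_1k^{-M}\leq\gamma_k/3$ for all $k$. Write
\[
(\lambda_k-\sigma)^n\phi_n=m_ke_k+w_n,\qquad
w_n=\sum_{j\neq k}t_j^nm_je_j,\qquad
t_j=\frac{\lambda_k-\sigma}{\lambda_j-\sigma}.
\]
We have $|t_j|\leq1/2$. Separating the cases $\lambda_j\leq4\lambda_{k+1}$ and
$\lambda_j>4\lambda_{k+1}$, we also find
$|t_j|\leq2\lambda_{k+1}/\lambda_j\leq C(k/j)^{2/N}$. Moreover
$m_j\leq|\Omega|^{1/2}$ and $\|e_j\|_\infty\leq C\lambda_j^{N/2}\leq Cj$
\cite[Section 4]{BEGM}. For $n\geq2N$ it follows that
\[
\|w_n\|_\infty\leq C2^{-n}\sum_j j\,(k/j)^4\leq Ck^42^{-n}.
\]
Since $m_k\geq ck^{-M}$, this gives the first estimate. By orthogonality,
$\|m_ke_k+w_{n+1}\|_\infty\geq m_k|\Omega|^{-1/2}$. The second estimate then
follows from the identity
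\[
\sigma+\frac{\phi_n}{\phi_{n+1}}-\lambda_k
=(\lambda_k-\sigma)\,\frac{w_n-w_{n+1}}{m_ke_k+w_{n+1}} .
\]

(ii) The $\phi_j$ are linearly independent because no mean value vanishes, and
$A_{ij}=\int_\Omega\nabla\phi_i\cdot\nabla\phi_j$. So the $\mu_i$ are the Ritz
values of $\operatorname{span}\{\phi_1,\dots,\phi_n\}$, and
$\mu_i\geq\lambda_i$. Choose $p\leq Ck$ with $\lambda_{p+1}\geq2\lambda_k$, and
put $q=n-p+1\geq1$. For $i\leq k$ define
\[
\pi_i(x)=(\lambda_ix)^q\prod_{j\leq p,\ j\neq i}
\frac{x-\lambda_j^{-1}}{\lambda_i^{-1}-\lambda_j^{-1}},\qquad
v_i=\frac1{m_i}\,\pi_i\bigl((-\Delta)^{-1}\bigr)1 .
\]
Then $v_i$ lies in the span, and $v_i-e_i$ is orthogonal to $e_1,\dots,e_p$.
For $0<x\leq\lambda_{p+1}^{-1}$ we have $\lambda_ix\leq1/2$, and each factor of
the product has modulus at most $\lambda_i/|\lambda_j-\lambda_i|\leq(2k)^C$.
Hence
\[
\|\nabla(v_i-e_i)\|_2^2
=m_i^{-2}\sum_{j>p}\lambda_j\pi_i(\lambda_j^{-1})^2m_j^2
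\leq(2k)^{Ck}4^{-q}\leq\delta/k
\]
for $n$ as in the statement. If $v=\sum_{j\leq i}x_jv_j$ with $\sum x_j^2=1$,
orthogonality gives $\|v\|_2\geq1$ and $\|\nabla v\|_2^2\leq\lambda_i+\delta$.
The min-max principle yields $\mu_i\leq\lambda_i+\delta$.
\end{proof}

\section{Final comments}\label{final}

Finite smoothness cannot be dispensed with. On a $C^\infty$ convex planar
domain with positive curvature there are quasimodes whose errors are smaller
than every negative power of the eigenvalue. They come in asymptotically
orthogonal conjugate pairs; see \cite{Laz} and Shnirelman's addendum to it. The
gap bound in (\ref{two}) therefore fails on every such domain. For fixed $c$
and $M$ that bound defines a closed set, so (\ref{two}) holds only on a meagre
subset of the $C^r$ planar domains with positive curvature. Thus the
quantitative statements require a measure, and cannot be obtained in the Baire
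sense of \cite{Mich,Uhl,PS,Bou}. The threshold $r\geq7$ comes from Lemma
\ref{wkb}, and we have not tried to lower it.

Proposition \ref{type} was proved by contradiction, and we give no numerical
values for $\alpha$ and $M$. We also obtain no lower bound for $|e_k(x_0)|$ at
a point prescribed in advance. For this reason Theorem \ref{conv} selects $x_0$
from the computed iterate, whereas \cite{BEGM} selects it at random. Finally,
that theorem counts exact solutions of boundary value problems. The matrices of
Algorithm 1 are ill conditioned, and an implementation would orthogonalize the
iterates. The effects of discretization and rounding are not analyzed here.

\end{document}
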